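\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\FBO}{\mathcal F_{\rm BO}}

\begin{document}

\title{A Short Proof of the Error Bounds for Binary Orthogonal Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary orthogonal optimization minimizes a function over sign matrices with
orthogonal columns. Lv and Xiao recently showed that, for even $n$, every
$X\in[-1,1]^{n\times r}$ with $\|X^\top X-nI_r\|_F<1$ rounds to such a matrix,
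and that the rounding distance is at most this residual. We give a simpler
proof, with the same threshold and the same constant. The sum or difference of
two sign vectors has entries $0$ and $\pm2$, and its squared length is a multiple
of $4$. We observe that rounding lowers this squared length by less than $2$,
which forces the rounded columns to be orthogonal. The global Lipschitz error
bound and the exact penalty theorem follow in a few lines. A refinement of the
argument gives sharp rounding thresholds in the spectral and maximum norms.
\end{abstract}

\section{Introduction}

Sign matrices with orthogonal columns serve as compact codes in information
retrieval and as designs in statistics. For integers $1\le r\le n$ and a
function $f:\mathbb R^{n\times r}\to\mathbb R$, selecting the best such matrix
is the problem
\begin{equation}\label{eq:BO}
 \min f(X)\qquad\mathrm{s.t.}\qquad
 X\in\FBO:=\{X\in\{-1,1\}^{n\times r}:X^\top X=nI_r\}.
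\end{equation}
Two special cases indicate its scope.

\begin{example}[Hashing]
Each row of $X$ is the $r$-bit code of a data point, and $f$ measures how well
the codes preserve similarity. Orthogonal columns correspond to uncorrelated
bits \cite{WTF}.
\end{example}

\begin{example}[Hadamard completion]
For $r=n$, the feasible points are the Hadamard matrices, and $f$ may measure
disagreement with a list of prescribed entries \cite{LX}.
\end{example}

A continuous method for \eqref{eq:BO} produces a point of the box
$[-1,1]^{n\times r}$, which must then be rounded. An error bound tells us when
the rounded point is feasible and how far it has moved.

\subsection{Related work}

Jiang et al.~\cite{JMWC} proved error bounds for nonnegative orthogonality
constraints, and Chen et al.~\cite{CHZ} treated sign-constrained Stiefel
manifolds. Liu et al.~\cite{LLMSS} used error bounds to penalize
constant-modulus constraints over their convex hulls. Their setting includes
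binary vectors, which is the case $r=1$ of \eqref{eq:BO}.

The theorems proved here are due to Lv and Xiao \cite[Theorems~1--3]{LX}, and we
know of no proof other than theirs. The central point is that the rounded
columns are orthogonal. To show this, they bound the $\ell_1$ rounding error of
each column, expand the change in an inner product as a telescoping sum, and
apply H\"older's inequality to its two terms. A weighted Cauchy--Schwarz
inequality compares the three resulting quantities with the residual, and parity
finishes the argument \cite[Lemma~2 and Proposition~3]{LX}. Telescoping and parity
appear earlier in the work of Banica et al.~\cite[Lemma~4.4]{BCS}, where an
orthogonal matrix of even order and nearly maximal $\ell_1$ norm is shown to have
a Hadamard sign pattern.

We keep the use of parity and the elementary estimate for the distance to the
nearest sign matrix. The remaining steps are replaced by one observation: if
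$|x|\le2$ and $b\in\{0,\pm2\}$, then $x^2\le b^2+(x-b)^2$. There is no cross term
here, so nothing is left to estimate by H\"older's inequality. The rounding error
enters only through its Frobenius norm, which the theorem has to bound in any
case.

\subsection{Contributions}

\begin{enumerate}
\item[i.] We give a short, self-contained proof of the rounding theorem
\cite[Theorem~1]{LX}. The whole proof consists of Lemma~\ref{lem:vertex} and the
two paragraphs following Theorem~\ref{thm:rounding}. From these we recover the
local and global error bounds and the exact penalty thresholds of \cite{LX}.

\item[ii.] As a by-product, we show that the rounding is feasible whenever
$\|X^\top X-nI_r\|_2<1$, and we raise the maximum-norm threshold $2/3$ of
\cite[Corollary~2]{LX} to $2\sqrt2-2$. Neither constant can be increased.
\end{enumerate}

\subsection{Organization}

Notation is fixed in Section~2. Section~3 contains the proof and its
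consequences, and Section~4 is a brief conclusion. The two additional thresholds
are proved in the appendix, which the main text does not use.

\section{Preliminaries}

We follow the notation of \cite{LX}. Put $\Omega:=[-1,1]^{n\times r}$ and
\[
 C(X):=X^\top X-nI_r,\qquad F(X):=\|C(X)\|_F .
\]
Distances between matrices are taken in the Frobenius norm $\|\cdot\|_F$. The
symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, and
$\|\cdot\|_{\max}$ for the largest absolute value of an entry. We write
$X_{\cdot j}$ for column $j$ of $X$, and $e_1,\ldots,e_r$ for the standard basis of
$\mathbb R^r$. The function $\sign$ acts entrywise, with $\sign(0)=0$.

A \emph{nearest sign matrix} to $X\in\Omega$ is any $B\in\{-1,1\}^{n\times r}$
that agrees with $\sign(X)$ at the nonzero entries of $X$. It satisfies
$|X_{ij}-B_{ij}|=1-|X_{ij}|$ for all $i,j$.

Our standing hypothesis is the one made in \cite{LX}.

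\begin{assumption}\label{ass:even}
If $r\ge2$, then $n$ is even.
\end{assumption}

It holds automatically when $\FBO\ne\emptyset$, because two orthogonal sign
vectors agree in exactly $n/2$ positions.

\section{Rounding, Error Bounds, and Exact Penalties}

\subsection{The rounding guarantee}

We begin with the distance to a nearest sign matrix. This estimate is not new:
it combines the computations in \cite[Lemma~2 and Proposition~4]{LX}. The factor
$1+m$ will matter only for the local bound.

\begin{lemma}\label{lem:vertex}
Let $B$ be a nearest sign matrix to $X\in\Omega$, and let
$m:=\min_{i,j}|X_{ij}|$. Then
\[
 (1+m)\,\|X-B\|_F\le F(X).
\]
\end{lemma}

\begin{proof}
Since $(1+m)|X_{ij}-B_{ij}|\le(1+|X_{ij}|)(1-|X_{ij}|)=1-X_{ij}^2$, we have
\[
 (1+m)^2\|X-B\|_F^2
 \le\sum_j\Bigl(\sum_i(1-X_{ij}^2)\Bigr)^2
 =\sum_jC(X)_{jj}^2\le F(X)^2. \qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{LX}}]\label{thm:rounding}
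Let $X\in\Omega$ and $F(X)<1$. Then every entry of $X$ is nonzero,
$\sign(X)\in\FBO$, and
\[
 \dist(X,\FBO)\le\|X-\sign(X)\|_F\le F(X).
\]
\end{theorem}

\begin{proof}
Let $B$ be a nearest sign matrix to $X$. By Lemma~\ref{lem:vertex},
$\|X-B\|_F\le F(X)<1$. Hence no entry of $X$ is zero, and $B=\sign(X)$. It remains
to show that the columns of $B$ are orthogonal.

Take $z=e_j\pm e_k$ with $j\ne k$. Then $(Bz)_i\in\{0,\pm2\}$ and $|(Xz)_i|\le2$,
so
\begin{equation}\label{eq:key}
 (Xz)_i^2\le(Bz)_i^2+\bigl((X-B)z\bigr)_i^2 .
\end{equation}
(If $(Bz)_i=0$ this is an equality, and otherwise the first term on the right is
already $4$.) Since $\|z\|_2^2=2$, we have
$\|Xz\|_2^2=2n+z^\top C(X)z\ge2n-2F(X)$ and $\|(X-B)z\|_2^2\le2\|X-B\|_F^2$.
Summing \eqref{eq:key} over $i$ therefore gives
\[
 \|Bz\|_2^2\ge\|Xz\|_2^2-\|(X-B)z\|_2^2>(2n-2)-2=2n-4 .
\]
Both $\|Bz\|_2^2$ and $2n$ are multiples of $4$, so $\|Bz\|_2^2\ge2n$. As
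$\|Bz\|_2^2=2n\pm2B_{\cdot j}^\top B_{\cdot k}$ and both signs are allowed,
$B_{\cdot j}^\top B_{\cdot k}=0$.
\end{proof}

\begin{remark}
Neither hypothesis can be removed. As noted in \cite{LX}, the vector
$(0,1,\ldots,1)^\top$ has residual exactly $1$ and contains a zero. The
$3\times2$ matrix with rows $(0.7,1)$, $(1,0.7)$, $(1,-1)$ has $F(X)^2=0.8402$,
although $\FBO$ is empty in these dimensions.
\end{remark}

\subsection{Error bounds and their exponent}

The rest of this section consists of short deductions, which follow those in
\cite{LX}. We include them so that the whole chain can be checked here.

\begin{proposition}[{\cite[Proposition~4]{LX}}]\label{prop:local}
Let $\bar X\in\FBO$ and $X\in\Omega$, with $\|X-\bar X\|_{\max}\le\eta<1$. Then
\[
 \dist(X,\FBO)\le\|X-\bar X\|_F\le\frac{F(X)}{2-\eta}.
\]
\end{proposition}

\begin{proof}
Here $\bar X=\sign(X)$ and $m\ge1-\eta$, so Lemma~\ref{lem:vertex} applies.
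\end{proof}

Letting $\eta\downarrow0$ gives the asymptotic constant $1/2$. For $r=1$ it is
attained in the limit along $X=(1-t,1,\ldots,1)^\top$, where the distance is $t$
and the residual is $2t-t^2$.

The next statement is \cite[Theorem~2]{LX}, except that we do not need the
additional factor $(nr)^{1-q}$ which appears there.

\begin{theorem}\label{thm:global}
Suppose that $\FBO\ne\emptyset$. For every $q\in(0,1]$,
\[
 \dist(X,\FBO)\le2\sqrt{nr}\,F(X)^q\qquad\forall X\in\Omega .
\]
For $q>1$, the ratio $\dist(X,\FBO)/F(X)^q$ is unbounded on $\Omega\setminus\FBO$
near every feasible point.
\end{theorem}

\begin{proof}
The distance is at most $F(X)$ when $F(X)<1$, by Theorem~\ref{thm:rounding}, and
it never exceeds the diameter $2\sqrt{nr}$ of $\Omega$. Thus
\[
 \dist(X,\FBO)\le2\sqrt{nr}\,\min\{1,F(X)\}\le2\sqrt{nr}\,F(X)^q .
\]
Now let $\bar X\in\FBO$ and $X=(1-t)\bar X$ with $0<t<1$. The nearest sign matrix
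is $\bar X$, so $\dist(X,\FBO)=t\sqrt{nr}$, while $F(X)=n\sqrt r\,(2t-t^2)$. For
$q>1$ the ratio tends to infinity as $t\downarrow0$.
\end{proof}

\subsection{Exact penalties}

Suppose that $\FBO\ne\emptyset$ and that $f$ is $L_f$-Lipschitz on $\Omega$.
Write
\[
 f^*:=\min_{\FBO}f,\qquad \underline f:=\min_\Omega f,\qquad P_\mu:=f+\mu F .
\]

\begin{corollary}[{\cite[Theorem~3 and Proposition~5]{LX}}]
If $\mu>\max\{L_f,f^*-\underline f\}$, then the minimizers of $P_\mu$ on $\Omega$
are exactly the solutions of \eqref{eq:BO}. If $\mu>L_f/2$, then every point of
$\FBO$ is a strict local minimizer of $P_\mu$ on $\Omega$.
\end{corollary}

\begin{proof}
We have $P_\mu=f$ on $\FBO$. Let $X\in\Omega\setminus\FBO$. If $F(X)\ge1$, then
$P_\mu(X)\ge\underline f+\mu>f^*$. Otherwise $B=\sign(X)$ is feasible by
Theorem~\ref{thm:rounding}, and
\[
 P_\mu(X)\ge f(B)+(\mu-L_f)\|X-B\|_F>f^* .
\]
For the second claim, fix $\eta\in(0,1)$ with $\mu(2-\eta)>L_f$. If
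$\bar X\in\FBO$, $X\in\Omega$ and $0<\|X-\bar X\|_{\max}\le\eta$, then
Proposition~\ref{prop:local} gives
\[
 P_\mu(X)-P_\mu(\bar X)\ge\bigl(\mu(2-\eta)-L_f\bigr)\|X-\bar X\|_F>0 . \qedhere
\]
\end{proof}

\section{Conclusion}

The rounding theorem of Lv and Xiao follows from the distance to the nearest
sign matrix, the entrywise inequality \eqref{eq:key}, and divisibility by $4$.
Their error bounds and penalty thresholds are then recovered with no loss in the
constants. The proof bypasses the auxiliary residual gaps $2\sqrt2$ and
$\sqrt{8/5}$ of \cite[Proposition~3]{LX}, and we do not reprove those. The
analysis of their smoothing algorithm is also outside our scope.

\appendix
\section{Sharp Thresholds in the Spectral and Maximum Norms}

Rounding moves every entry away from zero. Using this fact in \eqref{eq:key}
allows the Frobenius residual to be replaced by smaller ones.

\begin{proposition}\label{prop:sharp}
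Let $X\in\Omega$ and $\tau:=2\sqrt2-2$. Suppose that one of the following holds:
\begin{enumerate}
\item[i.] $X^\top X-(n-1)I_r$ is positive definite, as is the case when
$\|C(X)\|_2<1$;
\item[ii.] $\|C(X)\|_{\max}<\tau$.
\end{enumerate}
Then $\sign(X)\in\FBO$ and $\|X-\sign(X)\|_F\le\sqrt r\,\|C(X)\|_{\max}$. For
$r=2$ and every even $n$, the conclusion fails at some $X\in\Omega$ with
$X^\top X=(n-1)I_2$, and at some $X\in\Omega$ with $\|C(X)\|_{\max}=\tau$.
\end{proposition}

\begin{proof}
Let $B$ be a nearest sign matrix to $X$. Put $E:=X-B$,
$d_j:=\|E_{\cdot j}\|_2$ and $a_j:=-C(X)_{jj}$. In both cases $a_j<1$. As in
Lemma~\ref{lem:vertex}, $d_j\le a_j$. This gives $B=\sign(X)$ and the distance
bound.

Take $z=e_j\pm e_k$ with $j\ne k$. If $(Bz)_i=0$, then $X_{ij}$ and $\pm X_{ik}$
have opposite signs, so
\[
 (Xz)_i^2=(|X_{ij}|-|X_{ik}|)^2=(|E_{ij}|-|E_{ik}|)^2\le E_{ij}^2+E_{ik}^2 .
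\]
In the other rows $(Xz)_i^2\le4=(Bz)_i^2$. Consequently
\begin{equation}\label{eq:refined}
 \|Bz\|_2^2\ge\|Xz\|_2^2-d_j^2-d_k^2 .
\end{equation}
By the last step in the proof of Theorem~\ref{thm:rounding}, it is enough to show
that the right side exceeds $2n-4$.

In case (i), this follows from $\|Xz\|_2^2>2n-2$ and $d_j,d_k<1$. In case (ii),
$\|Xz\|_2^2>2n-4\tau$. Moreover,
$a_j=2\sum_i|E_{ij}|-d_j^2\ge2d_j-d_j^2$, so
$(1-d_j)^2>1-\tau=(\sqrt2-1)^2$. Since $d_j<1$, this gives $d_j<2-\sqrt2$, and the
same holds for $d_k$. The right side of \eqref{eq:refined} therefore exceeds
$2n-4\tau-2(2-\sqrt2)^2=2n-4$.

For sharpness, let $X$ have the rows $(u,1)$ and $(1,u)$, followed by $n/2-1$
copies of each of $(1,1)$ and $(1,-1)$. Then
\[
 C(X)=\begin{pmatrix}u^2-1&2u\\2u&u^2-1\end{pmatrix}.
\]
For $u=0$, we get $X^\top X=(n-1)I_2$, and $X$ has zero entries. For
$u=\sqrt2-1$, we get $\|C(X)\|_{\max}=\tau$, and the columns of $\sign(X)$ have
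inner product $2$.
\end{proof}

\end{document}
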